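\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\PS}{\hat\theta_{\mathrm{PS}}}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Gaussian Noise Covariates Collapse Logistic Propensity Score Weights before Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights for unit nonresponse are often obtained from a logistic response model fitted by maximum likelihood. With $p$ covariates and $n\ge p$ units, the weighted mean has been stated to have bias $O(p/n)$ and variance $O(1/n)$ whenever the fit is unique. We show that neither order extends that far. The response model is correctly specified with fixed signal strength, and the covariates are Gaussian apart from a fixed number of bounded ones. The ratio $p/n$ lies below the separation threshold by a gap $\eta\ge(\log n)^{-1+\epsilon}$, so that the fit exists with probability tending to one. We find the exact rate at which the fitted coefficients diverge as $\eta\to0$. For an outcome unrelated to the covariates, the variance is $O(1/n)$ if and only if $\eta$ stays away from zero. At gaps $(\log n)^{-1/2+o(1)}$ it passes through every power of $n$ between $1/n$ and $1$, with an explicit exponent. The normalized weights then take a Poisson--Dirichlet limit, and finally one respondent carries all of the weight. For a linear outcome correlated with the true response index, the bias diverges, at a rate that we also determine.
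\end{abstract}

\section{Introduction}

When sampled units fail to respond, a standard remedy is to regress the response indicator on auxiliary variables and to weight each respondent by the reciprocal of the fitted probability. If the number of covariates is fixed, enlarging a correct response model does not increase the asymptotic variance of this propensity score (PS) estimator. See \citet{robins} and \citet{kimkim}. It is therefore tempting to use every available covariate, provided that the likelihood can still be maximized.

\citet{sang} assess the cost of doing so. Their Theorem 1 assumes that the score equation has a unique solution, and places no other upper limit on the number $p$ of covariates. It states that the PS estimator has bias $O(p/n)$ and variance $O\{\max(n^{-1},pn^{-2}+p^2n^{-3})\}$. For $p\le n$, the bias would thus be bounded and the variance would be $O(1/n)$. Yet in their simulation with $n=200$, the reported standard error is two to three times larger at $p=50$ than at $p=10$, and at $p=100$ the score equation cannot be solved. This raises the question of how close to the breakdown of the fit such orders can hold.

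Later work covers smaller dimensions. \citet{cattaneo} and \citet{su} show that the bias of weighting estimators matters once $p$ reaches $n^{1/2}$, and the expansion of \citet{su} is valid up to about $p=n^{3/4}$. For Gaussian covariates, \citet{candes}, extending \citet{cover}, prove that the maximum likelihood estimator (MLE) ceases to exist when $p/n$ crosses a constant $\kappa_*$, within a window of width $O(n^{-1/2})$. \citet{surcandes} describe the MLE at a fixed ratio below $\kappa_*$. At a fixed ratio, \citet{yadlowsky} and \citet{jiang} study weighting and doubly robust estimators with sample splitting, and find variances inflated by constant factors. The finite-sample bounds of \citet{chardon} and \citet{chen} for the MLE hold up to constant or logarithmic factors and do not resolve the neighborhood of $\kappa_*$. We know of no earlier description of the fitted weights, or of the rate of divergence of the MLE, as $p/n$ tends to $\kappa_*$.

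This paper gives both, for a correct logistic model with Gaussian noise covariates and a gap $\eta=\kappa_*-p/n\ge(\log n)^{-1+\epsilon}$. As $\eta\to0$, the norm of the fitted slopes is asymptotic to an explicit constant times
\[
\frac{\log\log(1/\eta)}{\eta\log(1/\eta)}.
\]
The weights collapse onto a few respondents when this norm passes $(2\log n)^{1/2}$. That happens at $\eta=(\log n)^{-1/2+o(1)}$, far outside the window in which the existence of the MLE is in doubt. For example, let each unit respond with probability $1/2$, independently of everything else, and let the outcome be independent of the covariates. At $\eta=(\log n)^{-1/2}$ the PS estimator has variance $n^{-1+o(1)}$. At $\eta=(\log n)^{-0.51}$ its variance tends to that of a single observation.

Weights are known to degenerate when the true distributions being compared have little overlap \citep{bengtsson,damour}. In our example the true overlap is perfect, and the collapse is caused by the fitting alone. The exponents and limit laws that we obtain are those of the random energy model of \citet{derrida}; see \citet{ruelle} and \citet{bovier}, and \citet{fyodorov} for the difference between typical and averaged exponents. Our contributions are to show that the dependent, in-sample weights follow this model and to compute its temperature. The proofs adapt the leave-one-out method of \citet{elkaroui} and \citet{surchen} to a diverging MLE and to large deleted blocks.

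Section \ref{s:setup} describes the model. Section \ref{s:mle} treats the MLE and its weights, and Section \ref{s:asymp} gives the bias and variance of the PS estimator. Two examples follow in Section \ref{s:ex}, and Section \ref{s:disc} discusses limitations. The proofs are in the appendices.

\section{Setup}\label{s:setup}

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$. The covariate $X\in\mathbb R^p$ is always observed, and $Y$ is observed when $\delta=1$. The target is $\theta=E(Y)$. Write $G(z)=1/(1+e^{-z})$, let $\hat\phi$ be the MLE in the model $\Pr(\delta=1\mid X)=G(X^\T\phi)$, and put
\[
w_i=\frac{\delta_i}{G(X_i^\T\hat\phi)},\qquad
\bar w_i=\frac{w_i}{\sum_jw_j},\qquad
\PS=\sum_{i=1}^n\bar w_iY_i,\qquad
Q=\sum_{i=1}^n\bar w_i^2 .
\]
Thus $\PS$ is the estimator in Theorem 1 of \citet{sang}, and $1/Q$ is the effective sample size of \citet{kish}. Moments of these quantities are conditional on the event that the MLE exists, is unique, and at least one unit responds.

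\begin{itemize}
\item[]\textbf{(A1)} $X=(U^\T,Z^\T)^\T$, where $U\in\mathbb R^q$ is bounded, $E(UU^\T)$ is positive definite, and $Z\sim N(0,I_{p-q})$ is independent of $U$. Moreover,
\[
\Pr(\delta=1\mid X,Y)=G(U^\T\alpha_0+\gamma_0Z_1).
\]
The law of $U$ and the parameters $\alpha_0$ and $\gamma_0\ge0$ do not depend on $n$.
\end{itemize}
The response is thus missing at random and the true model is sparse. The vector $U$ may contain an intercept and categorical variables. Since the weights are invariant under invertible linear maps of $Z$, (A1) also covers any nonsingular covariance matrix and any slope vector for which the Gaussian part of the true index has variance $\gamma_0^2$.

Let $a=(2\delta-1)(U^\T,Z_1)^\T$, and let $W\sim N(0,1)$ be independent of $a$. With $z_\pm=\max(\pm z,0)$, define
\[
F(t)=E(W-a^\T t)_+^2,\qquad t\in\mathbb R^{q+1}.
\]
The Hessian $2E\{aa^\T1(W>a^\T t)\}$ is continuous and positive definite. Also $F$ is coercive, because $\Pr(a^\T t<0)>0$ for $t\ne0$. Hence $F$ has a unique minimizer $t^*$. Set
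\[
\kappa_*=F(t^*),\quad
\mu=E(W-a^\T t^*)_+,\quad
\tau=\{1+(t^*_{q+1})^2\}^{1/2},\quad
\rho=t^*_{q+1}/\tau .
\]
Then $0<\kappa_*\le1/2$, and for $U=1$ this is the threshold of \citet{candes}.

\begin{itemize}
\item[]\textbf{(A2)} $\liminf p/n>0$, and $\eta=\kappa_*-p/n\ge(\log n)^{-1+\epsilon}$ for some fixed $\epsilon>0$ and all large $n$.
\end{itemize}
We say that an event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $u_n\sim u_n'$ if $u_n/u_n'\to1$.

\section{Maximum likelihood weights near separation}\label{s:mle}

When $\eta\to0$, the relevant scales are
\begin{equation}\label{e:s}
s_n=\frac{\mu\tau\,\log\log(1/\eta)}{2\eta\log(1/\eta)},\qquad
b_n=\frac{s_n}{(2\log n)^{1/2}} .
\end{equation}
Let $\hat\phi_Z$ and $\hat\alpha$ be the fitted coefficients of $Z$ and of $(U,Z_1)$, respectively.

\begin{theorem}\label{t:norm}
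Under (A1) and (A2), the MLE exists and is unique w.o.p. If also $\eta\to0$, there are constants $\epsilon_n\to0$ such that, w.o.p.,
\begin{equation}\label{e:good}
\big|\,\|\hat\phi_Z\|/s_n-1\big|+\|\hat\alpha/s_n-t^*/\tau\|\le\epsilon_n .
\end{equation}
\end{theorem}

Theorem \ref{t:norm} is proved in Appendix \ref{a:norm}. It suggests why the weights collapse. When a unit is left out of the fit, its predicted logit has a Gaussian tail with scale $s_n$. The lowest such logit among the respondents is therefore about $-s_n(2\log n)^{1/2}$. Putting the unit back raises its logit, but the logistic score is bounded, and the proof shows that the gain is at most about $s_n(2\log s_n)^{1/2}$. So overfitting does not protect the extreme respondents.

Let $\bar w_{(1)}\ge\bar w_{(2)}\ge\cdots$ be the ordered weights, continued by zeros. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

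\begin{theorem}\label{t:weights}
Assume (A1), (A2), $\eta\to0$ and $b_n\to\beta\in[0,\infty]$.
\begin{itemize}
\item[1.] If $\beta\le1$, the effective sample size satisfies
\[
\frac{\log(1/Q)}{\log n}\xrightarrow{\,p\,}
\begin{cases}
1-2\beta^2, & 0\le\beta\le1/2,\\
2(1-\beta)^2, & 1/2\le\beta\le1.
\end{cases}
\]
\item[2.] If $1<\beta<\infty$, then $(\bar w_{(j)})_{j\ge1}$ converges in distribution in $\ell_1$ to $(\Pi_j)_{j\ge1}$, where $\Pi_j=\Gamma_j^{-\beta}/\sum_k\Gamma_k^{-\beta}$.
\item[3.] If $\beta=\infty$, then $\bar w_{(1)}\to1$ in probability.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:weights}. The limit in part 2 is the Poisson--Dirichlet law with parameters $(1/\beta,0)$, for which $E\sum_j\Pi_j^2=1-1/\beta$ \citep{pitman}. By (\ref{e:s}), a value $\beta\in(0,\infty)$ corresponds to
\[
\eta\sim\frac{\mu\tau}{\beta}\,\frac{\log\log\log n}{(2\log n)^{1/2}\log\log n}.
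\]
All three regimes therefore occur under (A2).

\section{Asymptotic properties of the PS estimator}\label{s:asymp}

We use one condition on the outcome for the bias and another for the variance.
\begin{itemize}
\item[]\textbf{(A3)} $E(Y\mid X)-Z^\T\omega$ is bounded uniformly in $n$, for a vector $\omega$ whose first entry $\omega_1$ is fixed.
\item[]\textbf{(A4)} $E(Y^2)<\infty$ and $\var(Y\mid X)\ge\sigma_e^2$ for a fixed $\sigma_e^2>0$.
\end{itemize}

\begin{theorem}\label{t:ps}
Assume (A1) and (A2).
\begin{itemize}
\item[1.] Under (A4), $\var(\PS)\ge\sigma_e^2E(Q)$. Equality holds if $Y$ is independent of $X$ and has variance $\sigma_e^2$.
\item[2.] If $\liminf\eta>0$, then $E(Q)=O(1/n)$, and under (A3) the bias of $\PS$ is $O(1)$.
\item[3.] If $\eta\to0$ and $b_n\to\beta$, then
\[
E(Q)=\begin{cases}
n^{-1}\exp[\{1+o(1)\}s_n^2], & 0\le\beta\le3^{-1/2},\\[2pt]
n^{-(1-\beta^2)^2/(4\beta^2)+o(1)}, & 3^{-1/2}\le\beta\le1,\\[2pt]
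1-1/\beta+o(1), & 1<\beta\le\infty .
\end{cases}
\]
\item[4.] If $\eta\to0$ and (A3) holds, then
\[
E(\PS-\theta)=-\{\rho\,\omega_1+o(1)\}\min\{s_n,(2\log n)^{1/2}\}.
\]
Here $\rho>0$ if $\gamma_0>0$, and $\rho=0$ if $\gamma_0=0$.
\end{itemize}
\end{theorem}

Appendix \ref{a:ps} contains the proof. Applied along subsequences, Theorem \ref{t:ps} gives the reach of the two orders of \citet{sang} under (A1) and (A2). If $\liminf\eta=0$, the variance is not $O(1/n)$ for any outcome satisfying (A4), and the bias is not $O(p/n)$ for any outcome satisfying (A3) with $\gamma_0\omega_1\ne0$. If $\liminf\eta>0$, the bias order holds under (A3), and the variance order holds for a fixed outcome distribution independent of $X$.

\begin{remark}\rm
Augmentation does not remove the variance. Suppose that $m(X)=E(Y\mid X)$ is known, and consider $n^{-1}\sum_im(X_i)+\sum_i\bar w_i\{Y_i-m(X_i)\}$. Given the covariates and response indicators, this estimator has the same variance as $\PS$. The lower bound $\sigma_e^2E(Q)$ therefore applies to it as well.
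\end{remark}

\begin{remark}\label{r:slab}\rm
A diffuse Gaussian prior does not help either. Theorems \ref{t:weights} and \ref{t:ps} remain true if $\hat\phi$ is replaced by the posterior mode under a $N(0,\nu I_p)$ prior, in the coordinates of (A1), for any $\nu=\nu_n\ge1$. This is the slab of \citet{sang} when all covariates are included. The proof is at the end of Appendix \ref{a:ps}.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Example I}
Let $U=1$ and $\alpha_0=\gamma_0=0$, and let $Y$ be independent of $X$ with a fixed law and variance $\sigma_e^2$. Then $t^*=0$, $\kappa_*=1/2$, $\tau=1$ and $\mu=(2\pi)^{-1/2}$. The unweighted respondent mean is unbiased, with variance asymptotic to $2\sigma_e^2/n$. In contrast, if $1<\beta<\infty$, Theorem \ref{t:weights} shows that $\PS$ converges in distribution to $\sum_j\Pi_jY_j'$, where the $Y_j'$ are copies of $Y$ independent of each other and of $(\Pi_j)$. If $p=\lfloor n/2-n(\log n)^{-r}\rfloor$ with $1/2<r<1$, then $\beta=\infty$ and $\PS$ converges in distribution to $Y$ itself.

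\subsection{Example II}
The first simulation design of \citet{sang}, with the linear outcome and covariate correlation $0.5$, satisfies (A1), (A3) and (A4) after a linear change of variables. It has $U=1$ and $\alpha_0=\gamma_0=\omega_1=\sigma_e^2=1$. Let $n$ and $p$ grow under (A2) with $\beta>1$. Then the variance of $\PS$ stays away from zero and its bias is asymptotic to $-\rho(2\log n)^{1/2}$. The unweighted mean has a bounded positive bias, so the adjustment overcorrects by an unbounded amount.

\section{Discussion}\label{s:disc}

Existence and uniqueness of the MLE in a correct response model do not ensure a usable set of weights. This strengthens the case for covariate selection made by \citet{sang}. Our results concern their Theorem 1, and not their theorems on selection, which assume $p=o(n)$.

There are three limitations. First, we do not treat gaps smaller than those in (A2), although the collapse is already complete within that range. Second, the proofs use Gaussian noise covariates and the logistic link, and we make no claim for other designs or links. Third, the formula for $s_n$ involves iterated logarithms and should not be used as a numerical approximation at moderate sample sizes.

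\clearpage
\appendix
\noindent{\LARGE\bf Appendices}

\bigskip
\noindent Throughout, $C$ is a constant that may change from line to line, and $n$ is large. A \emph{block} is a nonrandom set $B\subset\{1,\ldots,n\}$ with $|B|\le n^{1-\epsilon_0}$, where $\epsilon_0\in(0,1/2)$ is fixed but arbitrary. All w.o.p.\ statements are uniform in the indices and blocks involved, so polynomially many of them hold simultaneously. We write $\xi\prec r_n$ if $|\xi|\le n^\epsilon r_n$ w.o.p.\ for every $\epsilon>0$.

\section{Leave-out approximations}

Put $x_i=(2\delta_i-1)X_i=(a_i^\T,g_i^\T)^\T$. Then $g_i$ is standard Gaussian and independent of $(a_i,\delta_i)$. We split $\phi=(\alpha^\T,\gamma^\T)^\T$ in the same way. Let $A$ be the matrix with rows $x_i^\T$, and let $(x,\delta)$ be a new independent copy of $(x_i,\delta_i)$. The $x_i$ are sub-Gaussian with a fixed constant, so $u^\T x_i\prec\|u\|$ when $u$ is independent of $x_i$. Let
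\[
\ell(m)=\log(1+e^{-m}),\qquad \psi(m)=-\ell'(m)=1/(1+e^m).
\]
Then $|\ell'''|\le\ell''\le\psi\le1$ and $\ell''(m)\ge e^{-|m|}/4$. Let $L_B(\phi)=\sum_{i\notin B}\ell(x_i^\T\phi)$ have Hessian $H_B(\phi)$ and minimizer $\hat\phi_B$, and put $\hat\lambda_B=\mathrm{tr}\{H_B(\hat\phi_B)^{-1}\}$. We drop the subscript when $B$ is empty.

We use two facts about an $N\times k$ standard Gaussian matrix $\Xi$.
\begin{itemize}
\item[(F1)] If $k\le N$, all singular values of $\Xi$ are within $k^{1/2}+z$ of $N^{1/2}$ with probability at least $1-2e^{-z^2/2}$ \citep[Theorem II.13]{davidson}.
\item[(F2)] Let $h$ and $h'$ be independent standard Gaussian vectors, let $\gamma$ and $u$ range over compact sets, and let $\Psi(\gamma,u)$ be continuous. Gordon's inequality, in the form of \citet[Theorem 3]{thrampoulidis}, states that
\[
\Pr\big\{\min_\gamma\max_u(u^\T\Xi\gamma+\Psi)<z\big\}\le
2\Pr\big\{\min_\gamma\max_u(\|\gamma\|u^\T h+\|u\|\gamma^\T h'+\Psi)\le z\big\}.
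\]
\end{itemize}
By (F1) and Bernstein's inequality, $\max_i\|x_i\|\le\|A\|\le Cn^{1/2}$ w.o.p.

\begin{lemma}\label{l:bound}
Let $R=C_0\eta^{-1}\{\log(1/\eta)\}^{1/2}$, with $C_0$ a large constant. For each block $B$, w.o.p.\ the minimizer $\hat\phi_B$ exists and is unique, $\|\hat\phi_B\|\le R$, and $H_B(\phi)\succeq ne^{-CR}I$ for all $\|\phi\|\le R+1$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and $\sigma\ge0$ with $\|\alpha\|^2+\sigma^2=1$, and let $f^2=E(\sigma W-a^\T\alpha)_+^2$. Then $f^2\ge\sigma^2\kappa_*$, and by compactness $f\ge f_0$ for a constant $f_0>0$. Conditionally on the $a_i$, apply (F2) to
\[
\min_{\|\gamma\|=\sigma}\sum_{i\notin B}(x_i^\T\phi)_-
=\min_{\|\gamma\|=\sigma}\ \max_{0\le u_i\le1}\ \sum_{i\notin B}u_i(-g_i^\T\gamma-a_i^\T\alpha).
\]
In the comparison problem choose $u=\xi/K$, where $\xi_i=\min\{(\sigma h_i-a_i^\T\alpha)_+,K\}$. Its value is then at least $\|\xi\|(\|\xi\|-\sigma\|h'\|)/K$. Take $K$ to be a large multiple of $\{\log(1/\eta)\}^{1/2}$, so that $E\xi_i^2\ge f^2(1-\eta/4)$. By Hoeffding's inequality and (A2), $\|\xi\|\ge fn^{1/2}(1-\eta/2)$ w.o.p. Since $\kappa_*\le1/2$, we also have, w.o.p.,
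\[
\sigma\|h'\|\le\sigma p^{1/2}+n^{1/4}\le fn^{1/2}(1-\eta)+n^{1/4}.
\]
Hence the minimum above is at least $f_0^2n\eta/(4K)$ w.o.p. The function $\sum_{i\notin B}(x_i^\T\phi)_-$ is $Cn$-Lipschitz in $\phi$, and the pairs $(\alpha,\sigma)$ have an $n^{-1}$-net of polynomial size. By homogeneity, w.o.p.\ $L_B(\phi)\ge\sum_{i\notin B}(x_i^\T\phi)_-\ge n\|\phi\|/R$ for all $\phi$. As $L_B(0)<n$, minimizers exist and have norm at most $R$.

Next fix a set $S$ of at least $3n/4$ rows, and write $A_S=(A_1,A_2)$ with $A_2$ the Gaussian part. Let $P$ project onto the orthogonal complement of the $q+1$ columns of $A_1$. Recall that $p\le n/2$. By Bernstein's inequality and (F1), with probability at least $1-e^{-n/C}$ the least singular values of $A_1$ and $PA_2$ exceed $n^{1/2}/C$, and $\|A_2\|\le Cn^{1/2}$. Then $n^{-1/2}\|A_S\phi\|$ is at least both $\|\gamma\|/C$ and $\|\alpha\|/C-C\|\gamma\|$, so $A_S^\T A_S\succeq nI/C$. For a small constant $c_1>0$, a union bound gives this w.o.p.\ for all $|S|\ge(1-c_1)n$. If $\|\phi\|\le R+1$, then $\|A\phi\|^2\le CnR^2$, so $|x_i^\T\phi|\le CR$ for at least $(1-c_1)n$ indices outside $B$. The bound on $H_B$ follows, and with it uniqueness.
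\end{proof}

By (A2), $R=o(\log n)$. Hence $\|H_B(\phi)^{-1}\|\prec n^{-1}$ uniformly on the ball of radius $R+1$, and $\hat\lambda_B\le e^{CR}=n^{o(1)}$ w.o.p. Let $M_\lambda$ be the inverse of the increasing function $m\mapsto m-\lambda\psi(m)$. Implicit differentiation shows that $M_\lambda(z)$ is $1$-Lipschitz in $z$ and in $\lambda\ge0$. Define
\[
m_i=x_i^\T\hat\phi,\qquad e_i=\hat\lambda\psi(m_i)-m_i,\qquad e_{i,B}=-x_i^\T\hat\phi_B ,
\]
so that $m_i=M_{\hat\lambda}(-e_i)$.

\begin{lemma}\label{l:loo}
For each nonempty block $B$,
\begin{equation}\label{e:loo}
\|\hat\phi-\hat\phi_B\|+|\hat\lambda-\hat\lambda_B|+\max_{i\in B}|e_i-e_{i,B}|\prec(|B|/n)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{e:lev}
\frac1n\sum_{i=1}^n\frac{\hat\lambda\ell''(m_i)}{1+\hat\lambda\ell''(m_i)}-\frac pn\prec n^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient $\nabla L_B(\hat\phi)=\sum_{i\in B}\psi(m_i)x_i$ has norm at most $\|A\||B|^{1/2}$. Strong convexity then bounds the first term in (\ref{e:loo}). Write $H(\hat\phi)-H_B(\hat\phi_B)=\sum_id_ix_ix_i^\T$, where
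\[
\textstyle\sum_i|d_i|\le|B|+n^{1/2}\|A\|\|\hat\phi-\hat\phi_B\|\prec(n|B|)^{1/2}.
\]
Then $\hat\lambda_B-\hat\lambda=\sum_id_ix_i^\T H(\hat\phi)^{-1}H_B(\hat\phi_B)^{-1}x_i\prec(|B|/n)^{1/2}$.

Now fix $i$, and write $\hat\phi_i=\hat\phi_{\{i\}}$, $H_i=H_{\{i\}}(\hat\phi_i)$ and $\lambda_i=x_i^\T H_i^{-1}x_i$. The terms of $\lambda_i$ that involve $a_i$ are $\prec n^{-1/2}$. The rest is a quadratic form in $g_i$, whose matrix is independent of $g_i$ and has Frobenius norm $\prec n^{-1/2}$. Concentration of Gaussian quadratic forms gives $\lambda_i-\hat\lambda_{\{i\}}\prec n^{-1/2}$, and so $\lambda_i-\hat\lambda\prec n^{-1/2}$. Set
\[
\tilde m=M_{\lambda_i}(x_i^\T\hat\phi_i),\qquad \tilde\phi=\hat\phi_i+\psi(\tilde m)H_i^{-1}x_i .
\]
Then $x_i^\T\tilde\phi=\tilde m$, and $\|\tilde\phi\|\le R+1$ w.o.p. For $j\ne i$, we have $x_j^\T(\tilde\phi-\hat\phi_i)\prec n^{-1/2}$, because $x_i$ is independent of $H_i^{-1}x_j$. Taylor's theorem gives remainders $r_j\prec n^{-1}$ such that
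\[
\nabla L(\tilde\phi)=-\psi(\tilde m)x_i+H_i(\tilde\phi-\hat\phi_i)+\sum_{j\ne i}r_jx_j=\sum_{j\ne i}r_jx_j .
\]
Thus $\|\nabla L(\tilde\phi)\|\le\|A\|\|r\|\prec1$, and $\|\tilde\phi-\hat\phi\|\prec n^{-1}$. It follows that
\begin{equation}\label{e:sup}
|m_i-\tilde m|+\max_{j\ne i}|m_j-x_j^\T\hat\phi_i|\prec n^{-1/2}.
\end{equation}
Since $e_{i,\{i\}}=\lambda_i\psi(\tilde m)-\tilde m$, we obtain $e_i-e_{i,\{i\}}\prec n^{-1/2}$. If $i\in B$, then $x_i$ is independent of $\hat\phi_i-\hat\phi_B$, so $e_{i,\{i\}}-e_{i,B}\prec(|B|/n)^{1/2}$. This proves (\ref{e:loo}).

Finally, let $\lambda_i'=x_i^\T H_{\{i\}}(\hat\phi)^{-1}x_i$. By (\ref{e:sup}), $\|H_{\{i\}}(\hat\phi)-H_i\|\prec n^{1/2}$, so $\lambda_i'-\lambda_i\prec n^{-1/2}$. The Sherman--Morrison formula gives
\[
p=\sum_i\ell''(m_i)x_i^\T H(\hat\phi)^{-1}x_i=\sum_i\frac{\lambda_i'\ell''(m_i)}{1+\lambda_i'\ell''(m_i)},
\]
and (\ref{e:lev}) follows.
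\end{proof}

The next lemma is a form of the equations of \citet{surcandes}, with an error bound that remains valid near the threshold.

\begin{lemma}\label{l:eq}
For given $(\phi,\lambda)$, let $M=M_\lambda(x^\T\phi)$ and take expectations over $x$ only. Then w.o.p.\ the pair $(\phi,\lambda)=(\hat\phi,\hat\lambda)$ satisfies
\begin{equation}\label{e:eq}
\|E\{\psi(M)a\}\|+|E\{\psi(M)M\}|+\Big|E\frac{\lambda\ell''(M)}{1+\lambda\ell''(M)}-\frac pn\Big|\le n^{-1/5}.
\end{equation}
\end{lemma}

\begin{proof}
Regard each of the three integrands as a function $f(a,z,\lambda)$, where $z=x^\T\phi$. It is $C(1+\|a\|)$-Lipschitz in $(z,\lambda)$ and bounded in norm by $1+\|a\|+|z|+\lambda$. The sample mean of $f(a_i,-e_i,\hat\lambda)$ is zero for the first two integrands, by the score equation, and is given by (\ref{e:lev}) for the third.

Partition the sample into blocks of size of order $n^{1/2}$. Within a block $B$, replacing $(e_i,\hat\lambda)$ by $(e_{i,B},\hat\lambda_B)$ changes each term by $\prec n^{-1/4}$. Given the data outside $B$, the new terms are independent and identically distributed, with sub-Gaussian norm $n^{o(1)}$. Their average is therefore within $\prec n^{-1/4}$ of the expectation at $(\hat\phi_B,\hat\lambda_B)$. This expectation is $C$-Lipschitz in $(\phi,\lambda)$, so it is within $\prec n^{-1/4}$ of its value at $(\hat\phi,\hat\lambda)$. Averaging over the blocks gives (\ref{e:eq}).
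\end{proof}

\begin{lemma}\label{l:tail}
Suppose that the coefficients of $Z$ in $\phi$ have norm $r>0$, and that $\|\phi\|\le C_1r$. On each of the events $\{\delta=0\}$ and $\{\delta=1\}$, the variable $-x^\T\phi/r$ has a subdensity $f$ with $|\log f(0)|\le C$ and $|(\log f)'(z)+z|\le C$ for all $z$. Here $C$ depends only on $C_1$ and the model.
\end{lemma}

\begin{proof}
On $\{\delta=1\}$ we have $-x^\T\phi/r=N-b(U)$, where $b$ is bounded and $N$ is standard normal and independent of $U$. Write $Z_1=c_1N+c_2N'$, with $c_1^2+c_2^2=1$ and $N'$ an independent standard normal. With $\varphi$ the standard normal density,
\[
f(z)=E\Big(\varphi\{z+b(U)\}\,G\big[U^\T\alpha_0+\gamma_0c_1\{z+b(U)\}+\gamma_0c_2N'\big]\Big).
\]
The integrand has logarithmic derivative $-z+O(1)$, since $0<G'/G<1$. At $z=0$ it is bounded below on $\{|N'|\le1\}$. The case $\delta=0$ is the same, because $1-G(z)=G(-z)$.
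\end{proof}

Lemma \ref{l:tail} gives $f(z+y)/f(z)=\exp\{-zy-y^2/2+O(|y|)\}$. Consequently,
\begin{equation}\label{e:tail}
f(z)=e^{-z^2/2+O(1+|z|)},\qquad
\int_0^\infty y^kf(z+y)\,dy\sim\frac{k!\,f(z)}{z^{k+1}}\quad(z\to\infty).
\end{equation}
Also, the hazard rate $f(z)/\int_z^\infty f$ is at most $z_++C$ for all $z$, and is asymptotic to $z$ as $z\to\infty$.

\section{Proof of Theorem \ref{t:norm}}\label{a:norm}

Existence and uniqueness are part of Lemma \ref{l:bound}. Let $\eta\to0$. Consider any nonrandom sequence $(\phi,\lambda)$ that satisfies (\ref{e:eq}), $\|\phi\|\le R$ and $0<\lambda\le e^{CR}$. Put $\sigma=\|\gamma\|$. We show that
\begin{equation}\label{e:goal}
\alpha/\sigma\to t^*,\qquad \sigma\sim s_n/\tau,\qquad \lambda\sim s_n(2\log s_n)^{1/2}.
\end{equation}
As the sequence is arbitrary, the convergence is uniform over all such pairs. Lemmas \ref{l:bound} and \ref{l:eq} then give the theorem, because the coefficients of $Z$ have squared norm $\sigma^2+\alpha_{q+1}^2$. In this proof $\kappa=p/n$, and $\varepsilon$ denotes any quantity of size at most $n^{-1/5+o(1)}$.

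\medskip\noindent\textit{Step 1: rescaling.}
Represent $x^\T\phi$ as $a^\T\alpha-\sigma W$, so that $\lambda\psi(M)=M-a^\T\alpha+\sigma W$. Gaussian integration by parts and (\ref{e:eq}) give $E\{\lambda\psi(M)W\}=\sigma\kappa+\varepsilon$. Multiplying the identity for $\lambda\psi(M)$ by $\lambda\psi(M)$ and taking expectations, we get $E\{\lambda\psi(M)\}^2=\sigma^2\kappa+\varepsilon$. Since $\ell''\le\psi$, (\ref{e:eq}) also gives $E\{\lambda\psi(M)\}\ge\kappa+\varepsilon$. Thus $\sigma^2\ge\kappa_*-o(1)$. Define
\[
c=\lambda/\sigma,\qquad t=\alpha/\sigma,\qquad V=W-a^\T t,\qquad \zeta=c\psi(M)\in(0,c).
\]
Then
\begin{equation}\label{e:M}
M=\sigma(\zeta-V)=\log(c/\zeta-1),
\end{equation}
and each of $E(\zeta a)$, $E(\zeta M)$, $E(\zeta^2)-\kappa$ and $E(\zeta W)-\kappa$ is of size $\varepsilon$. For $t'\in\{t,t^*\}$ and $V'=W-a^\T t'$, it follows that $E(2\zeta V'-\zeta^2)=\kappa+\varepsilon$. Therefore
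\begin{equation}\label{e:id}
F(t')-\kappa=E(\zeta-V'_+)^2+2E(\zeta V'_-)+\varepsilon .
\end{equation}

\noindent\textit{Step 2: first limits.}
Let $V^*=W-a^\T t^*$. For $t'=t^*$ the left side of (\ref{e:id}) is $\eta$, so $\zeta\to V^*_+$ in $L^2$. Since $V^*_+$ is unbounded, $c\to\infty$. On the event $\{1\le V^*\le2\}$, (\ref{e:M}) gives
\[
M=\log c+O_p(1),\qquad a^\T(t-t^*)-M/\sigma=V^*-\zeta=o_p(1).
\]
Suppose that $\|t-t^*\|+(\log c)/\sigma$ stays away from zero along a subsequence. Dividing by it and passing to a limit, we find $(u,u_0)\ne0$ with $a^\T u=u_0$ almost surely on that event. The event has positive probability given $a$, so $a^\T u=u_0$ almost surely. Both values of $\delta$ have positive probability given $X$, and hence $(U^\T,Z_1)u=u_0=-u_0$ almost surely. This forces $(u,u_0)=0$, a contradiction. Thus $t\to t^*$ and $\sigma\to\infty$.

Lemma \ref{l:tail} now applies to $V/(1+t_{q+1}^2)^{1/2}$. With $T_k=E(V-c)_+^k$, it yields
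\begin{equation}\label{e:T}
\log T_1\sim-\frac{c^2}{2\tau^2},\qquad T_2\sim\frac{2\tau^2T_1}{c},\qquad \Pr(V>c-1)\le e^{Cc}T_1 .
\end{equation}

\noindent\textit{Step 3: the equation $E(\zeta M)=\varepsilon$.}
By (\ref{e:M}) and the $L^2$ convergence of $\zeta$,
\[
E(\zeta M_+)=E\big[\zeta\{\log c-\log\zeta+\log(1-\zeta/c)\};\,\zeta<c/2\big]\sim\mu\log c .
\]
Hence also $E(\zeta M_-)\sim\mu\log c$. If $M<0$, then $V>\zeta>c/2$, so $E(\zeta M_-)\le c\sigma E(V-c/2)_+\le\sigma e^{-c^2/C}$. It follows that $c^2=O(\log\sigma)$. With $K=\log(c\sigma)\sim\log\sigma$, we claim that
\begin{equation}\label{e:clip}
|\zeta-\min(V_+,c)|\le K/\sigma,\qquad \zeta V_-\le K^2/\sigma^2 .
\end{equation}
If $|M|\le K$, both bounds follow from $|\zeta-V|\le K/\sigma$. If $M>K$, then $\zeta\le ce^{-M}<1/\sigma$, so $V<0$ and $\zeta V_-\le cMe^{-M}/\sigma\le K/\sigma^2$. If $M<-K$, then $c-\zeta<1/\sigma$, so $V>c$. This proves (\ref{e:clip}).

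On $\{M<0,\,V\le c-1\}$ we have $\zeta\le c-1$, and so $M_-\le\log c$. This event contributes at most $c(\log c)\Pr(V>c/2)=o(1)$ to $E(\zeta M_-)$. On $\{V>c-1\}$, (\ref{e:clip}) gives $\zeta=c+O(1)$ and $|M_--\sigma(V-c)_+|\le K$. Since $Ke^{Cc}=o(\sigma)$, (\ref{e:T}) shows that this event contributes $\{1+o(1)\}c\sigma T_1$. Thus $c\sigma T_1\sim\mu\log c$. Using (\ref{e:T}) again,
\begin{equation}\label{e:T2}
c^2\sim2\tau^2\log\sigma,\qquad T_1=o(1/\sigma),\qquad T_2\sim\frac{\mu\log\log\sigma}{2\sigma\log\sigma}.
\end{equation}

\noindent\textit{Step 4: the gap.}
By (\ref{e:clip}), $V_+-\zeta=(V-c)_++O(K/\sigma)$. The errors $\varepsilon$ are negligible, because $\sigma\le R=o(\log n)$. So (\ref{e:id}) with $t'=t$ gives $F(t)-\kappa=T_2+O(K^2/\sigma^2)$. Next, $\nabla F(t)=-2E\{(V_+-\zeta)a\}+\varepsilon$, and by H\"older's inequality
\[
E\{(V-c)_+\|a\|\}\le T_1^{3/4}\big[E\{(V-c)_+\|a\|^4\}\big]^{1/4}=O(\sigma^{-3/4}).
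\]
Since $F$ is strongly convex near $t^*$, we get $F(t)-\kappa_*=O\{\|\nabla F(t)\|^2\}=O(\sigma^{-3/2})$. Therefore $\eta\sim T_2$. By (\ref{e:T2}), $\log\sigma\sim\log(1/\eta)$, and then $\sigma\sim s_n/\tau$ and $\lambda=c\sigma\sim s_n(2\log s_n)^{1/2}$. This proves (\ref{e:goal}).\hfill$\square$

\section{Proof of Theorem \ref{t:weights}}\label{a:weights}

Write $s=s_n$, $v=\min\{s,(2\log n)^{1/2}\}$ and $D=\sum_iw_i$. Note that $v\to\infty$ and $s\le\log n$. Let $\mathcal G$ be the set of coefficient vectors satisfying (\ref{e:good}). By Lemma \ref{l:loo}, after enlarging $\epsilon_n$, we have $\hat\phi_B\in\mathcal G$ w.o.p.\ for each block. By (\ref{e:goal}), w.o.p.
\[
\hat\lambda+1\le\Lambda:=2s(\log s)^{1/2}=o(sv).
\]
Since $w_i=\delta_i\{1+\exp(-m_i)\}$ and $e_i-\hat\lambda\le-m_i\le e_i$, Lemma \ref{l:loo} gives, w.o.p.,
\begin{equation}\label{e:w}
\delta_i\exp(e_{i,B}-\Lambda)\le w_i\le\delta_i\{1+2\exp(e_{i,B})\},\qquad i\in B .
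\end{equation}
Condition on the data outside $B$, with $\hat\phi_B\in\mathcal G$. The pairs $(\delta_i,e_{i,B})$, $i\in B$, are then independent and identically distributed. By (\ref{e:tail}), uniformly for $u$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{e:mom}
\begin{split}
\Pr(\delta_i=1,\ e_{i,B}>usv)&=\exp[-\{u^2/2+o(1)\}v^2],\\
E\{\delta_i\exp(uv\,e_{i,B}/s)\}&\le\exp[\{u^2/2+o(1)\}v^2].
\end{split}
\end{equation}
Below, $\Omega$ denotes the intersection of the polynomially many w.o.p.\ events in use. Expectations over $\Omega$ are bounded by applying (\ref{e:w}), then replacing $\Omega$ by $\{\hat\phi_B\in\mathcal G\}$, and then applying (\ref{e:mom}).

\medskip\noindent\textit{Counting large weights.}
Fix $u>0$ with $u\min(\beta,1)<1$. Choose $\epsilon_0<1-u^2\min(\beta,1)^2$, and partition the sample into blocks of size of order $n^{1-\epsilon_0}$. In each block, the number of respondents with $e_{i,B}>usv$ is conditionally binomial, and its mean is at least a positive power of $n$. By Chernoff's inequality, it exceeds half its mean w.o.p. Summing over the blocks and using (\ref{e:w}), we obtain, w.o.p.,
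\begin{equation}\label{e:count}
\log\sum_iw_i^j\ge\log n-u^2v^2/2+jusv-o(sv),\qquad j=1,2 .
\end{equation}
Taking $u$ close to $1$ shows that, for each fixed $\epsilon>0$, w.o.p.
\begin{equation}\label{e:D}
\log D\ge\log n+sv-v^2/2-\epsilon sv .
\end{equation}

\noindent\textit{Part 1.}
Here $v\sim s$ and $s^2=\{2\beta^2+o(1)\}\log n$. For fixed $k>0$, (\ref{e:w}) and (\ref{e:mom}) give
\begin{equation}\label{e:wk}
E(w_i^k;\Omega)\le\exp[\{k^2/2+o(1)\}s^2].
\end{equation}
For $j=1,2$, take $k=\min(j,1/\beta)$. Since $\sum w_i^j\le(\sum w_i^k)^{j/k}$, Markov's inequality bounds $(\log\sum w_i^j)/\log n$ above by $(j/k)(1+k^2\beta^2)+o_p(1)$. Letting $u\uparrow k$ in (\ref{e:count}) bounds it below by $1+(2jk-k^2)\beta^2-o_p(1)$. The two limits agree. They equal $1+j^2\beta^2$ if $j\beta\le1$, and $2j\beta$ otherwise. Part 1 follows from $1/Q=D^2/\sum w_i^2$.

\medskip\noindent\textit{Parts 2 and 3.}
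Define
\[
N_\phi(y)=n\Pr(\delta=1,\,-x^\T\phi>y),\qquad \xi_i=N_{\hat\phi}(e_i),\qquad \xi_{i,B}=N_{\hat\phi_B}(e_{i,B}).
\]
Let $B$ have fixed size $k$, and let $i\in B$. By Lemma \ref{l:loo}, w.o.p.\ $\|\hat\phi-\hat\phi_B\|$ and $|e_i-e_{i,B}|$ are at most $n^{-1/3}$. A new $x$ then satisfies $|x^\T(\hat\phi-\hat\phi_B)|\le n^{-1/4}$ with probability at least $1-n^{-2}$. Hence
\[
N_{\hat\phi_B}(e_{i,B}+2n^{-1/4})-n^{-1}\le\xi_i\le N_{\hat\phi_B}(e_{i,B}-2n^{-1/4})+n^{-1}.
\]
As $e_{i,B}\prec1$, the bound on the hazard rate after (\ref{e:tail}) gives, w.o.p.,
\begin{equation}\label{e:xi}
|\xi_i-\xi_{i,B}|\le n^{-1/5}\xi_{i,B}+n^{-1}.
\end{equation}
Given the data outside $B$, the pairs $(\delta_i,\xi_{i,B})$ are independent, and $\Pr(\delta_i=1,\xi_{i,B}\le z)=z/n$ for $0\le z\le n\Pr(\delta=1)$. Let $I\subset[0,\infty)$ be a finite union of bounded intervals, with total length $|I|$. By (\ref{e:xi}), the $k$th factorial moment of the number of respondents with $\xi_i\in I$ tends to $|I|^k$. So the $\xi_i$ of the respondents converge to a unit-rate Poisson process. Their ordered values $\xi_{(1)}\le\xi_{(2)}\le\cdots$ converge in finite-dimensional distribution to $\Gamma_1,\Gamma_2,\ldots$.

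Let $e_{(j)}$ and $w_{(j)}$ belong to the respondent with value $\xi_{(j)}$. Both decrease with $j$. By (\ref{e:tail}), $e_{(j)}=\{1+o_p(1)\}s(2\log n)^{1/2}$ for fixed $j$. The hazard rate $-(\log N_{\hat\phi})'$ is thus $\{1+o_p(1)\}/b_n$ on $[e_{(j)},e_{(1)}]$, and at most $\{1+o_p(1)\}/b_n$ on $(-\infty,e_{(1)}]$. Therefore
\begin{equation}\label{e:gap}
e_{(1)}-e_{(j)}=\{1+o_p(1)\}\,b_n\log(\xi_{(j)}/\xi_{(1)}).
\end{equation}
Moreover, for fixed $\beta'\in(1,\beta)$, with probability tending to one all respondents satisfy
\begin{equation}\label{e:dom}
\exp(e_i-e_{(1)})\le(\xi_i/\xi_{(1)})^{-\beta'} .
\end{equation}

To return to the weights, note that
\[
0\le-m_i-(e_i-\hat\lambda)=\hat\lambda\{1-\psi(m_i)\}\le\hat\lambda\exp(m_i).
\]
For fixed $j$ this gives $w_{(j)}=\{1+o_p(1)\}\exp(e_{(j)}-\hat\lambda)$. In particular, $w_{(1)}\ge n^2$ with probability tending to one. By (\ref{e:gap}), the ratios $w_{(j)}/w_{(1)}$ converge in finite-dimensional distribution to $(\Gamma_j/\Gamma_1)^{-\beta}$, read as $(1,0,0,\ldots)$ if $\beta=\infty$.

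It remains to control the small weights. Considering separately the cases $\hat\lambda\exp(m_i)>1$ and $\hat\lambda\exp(m_i)\le1$, we get
\[
w_i\le1+\hat\lambda+\exp(1+e_i-\hat\lambda)
\]
for every $i$. The terms $1+\hat\lambda$ sum to $o_p(w_{(1)})$. For $J\ge1$, (\ref{e:xi}) with $B=\{i\}$ gives
\[
E\Big\{\sum_i\delta_i\xi_i^{-\beta'}1(\xi_i>J);\Omega\Big\}\le C\int_{J/2}^\infty z^{-\beta'}dz .
\]
With (\ref{e:dom}), this shows that $\sum_iw_i1(\xi_i>J)/w_{(1)}$ tends to zero in probability as $n\to\infty$ and then $J\to\infty$. The ratios therefore converge in distribution in $\ell_1$, and normalizing proves parts 2 and 3.\hfill$\square$

\section{Proof of Theorem \ref{t:ps}}\label{a:ps}

\noindent\textit{Parts 1 and 2.}
Given all $(X_i,\delta_i)$, the estimator has mean $\sum\bar w_iE(Y_i\mid X_i)$ and variance $\sum\bar w_i^2\var(Y_i\mid X_i)$. This proves part 1.

Changing the signs of $Z_2,Z_3,\ldots$ in every unit preserves both the law of the $(X_i,\delta_i)$ and the weights. Under (A3), therefore,
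\begin{equation}\label{e:bias}
E(\PS-\theta)=\omega_1E(S)+O(1),\qquad S=\sum_i\bar w_iZ_{i1}.
\end{equation}
Since $1/n\le Q\le1$ and $|S|\le\max_i|Z_{i1}|$, the complement of a w.o.p.\ event contributes $o\{E(Q)\}$ to $E(Q)$ and $o(1)$ to $E(S)$. We may thus work on $\Omega$.

If $\liminf\eta>0$, then $R=O(1)$. The upper bound in (\ref{e:w}) uses only Lemma \ref{l:loo} and still holds, so $E(w_i^2;\Omega)=O(1)$. Also $D\ge\sum\delta_i\ge n/C$ w.o.p. Hence $E(Q)=O(1/n)$ and $E|S|=O(1)$, which proves part 2.

\medskip\noindent\textit{Part 3.}
For $\beta>1$, apply Theorem \ref{t:weights} and bounded convergence. Let $\beta\le1$, so that $v\sim s$. Put $k=\min\{2,(1+\beta^2)/(2\beta^2)\}$ and $D_0=n\exp(s^2/2)$. Both remaining cases are equivalent to
\begin{equation}\label{e:EQ}
E(Q)=n^{1-k}\exp\{k(k-1)s^2/2+o(s^2)\}.
\end{equation}
Since $Q\le\sum(w_i/D)^k$, the upper bound follows from (\ref{e:D}) and (\ref{e:wk}).

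For the lower bound, let $\mathcal A=\Omega\cap\{\delta_1=1,\ e_{1,\{1\}}>ks^2\}$. By (\ref{e:mom}),
\[
\Pr(\mathcal A)=\exp[-\{k^2/2+o(1)\}s^2],
\]
because the right side is at least $n^{-C}$ and $\Omega$ holds w.o.p. For $j\ne1$ and $B=\{1,j\}$, the event $\mathcal A$ implies $e_{1,B}>ks^2-1$. Conditional independence, (\ref{e:w}) and (\ref{e:mom}) then give
\[
E(w_j;\mathcal A)\le\Pr(\mathcal A)\exp[\{1/2+o(1)\}s^2].
\]
Fix $\epsilon>0$. On $\mathcal A$ we have $w_1\ge\exp\{(k-\epsilon)s^2\}$. By Markov's inequality, $D-w_1\le D_0\exp(\epsilon s^2)$ with probability at least $1/2$ given $\mathcal A$. With $z=\exp(ks^2)/D_0$, it follows that
\[
E(Q)=nE(\bar w_1^2)\ge n\exp\{-(k^2/2+5\epsilon)s^2\}\min(1,z)^2 .
\]
If $k=2$, then $(\log z)_+=o(s^2)$. If $k<2$, then $\log z=o(s^2)$. In either case $\min(1,z)^2=z^k\exp\{o(s^2)\}$. As $\epsilon$ is arbitrary, (\ref{e:EQ}) follows.

\medskip\noindent\textit{Part 4.}
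Passing to subsequences, we may assume that $b_n$ converges in $[0,\infty]$. Fix $h$ with $0<|h|\le1/2$, and let $D(h)=\sum_iw_i\exp(hsZ_{i1})$. By Jensen's inequality,
\begin{equation}\label{e:jensen}
hsS\le\log D(h)-\log D .
\end{equation}
For $\phi\in\mathcal G$, the variable $-X^\T\phi+hsZ_1$ is a centered Gaussian with variance $s^2\{1-2h\rho+h^2+o(1)\}$, plus a term bounded by $Cs$. Note that $v/s\le1$ and $1-2h\rho\ge0$. Subadditivity of $y\mapsto y^{v/s}$ and (\ref{e:w}) give
\[
E\{D(h)^{v/s}\mid\Omega\}\le n\exp[\{1-2h\rho+h^2+o(1)\}v^2/2].
\]
For both possible values of $v$, we have $(s/v)(\log n+v^2/2)=\log n+sv-v^2/2$. Jensen's inequality therefore yields
\[
E\{\log D(h)\mid\Omega\}\le\log n+sv-v^2/2+sv\{-h\rho+h^2/2+o(1)\}.
\]
Together with (\ref{e:D}) and (\ref{e:jensen}), this gives $\limsup hE(S)/v\le-h\rho+h^2/2$. Letting $h\to0$ from each side shows that $E(S)/v\to-\rho$. The formula for the bias now follows from (\ref{e:bias}).

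To find the sign of $\rho$, let $t^0=(t_U^\T,0)^\T$ minimize $F$ subject to $t_{q+1}=0$. Since $E(Z_1\mid U)=0$,
\[
\frac{\partial F}{\partial t_{q+1}}(t^0)=-2E\big[\{(W-U^\T t_U)_++(W+U^\T t_U)_+\}E(\delta Z_1\mid U)\big].
\]
Here $E(\delta Z_1\mid U)=\gamma_0E\{G'(U^\T\alpha_0+\gamma_0Z_1)\mid U\}$. If $\gamma_0=0$, the derivative vanishes and $t^*=t^0$. If $\gamma_0>0$, it is negative while the other partial derivatives vanish, so convexity gives $t^*_{q+1}>0$.\hfill$\square$

\medskip\noindent\textit{Proof of Remark \ref{r:slab}.}
The posterior mode $\hat\phi_\nu$ minimizes $L(\phi)+\|\phi\|^2/(2\nu)$. Hence $\|\hat\phi_\nu\|\le\|\hat\phi\|\le R$ and $\|\nabla L(\hat\phi_\nu)\|\le R$ w.o.p. By Lemma \ref{l:bound}, $\|\hat\phi_\nu-\hat\phi\|\prec n^{-1}$, so w.o.p.\ every weight changes by a factor $1+O(n^{-1/3})$. The sign symmetry used in (\ref{e:bias}) also holds for $\hat\phi_\nu$. All of the conclusions therefore carry over.\hfill$\square$

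\begin{thebibliography}{99}\small

\bibitem[Bengtsson et~al.(2008)]{bengtsson}
Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. \emph{IMS Collections}, 2, 316--334.

\bibitem[Bovier et~al.(2002)]{bovier}
Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.}, 30, 605--651.

\bibitem[Cand\`es and Sur(2020)]{candes}
Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48, 27--42.

\bibitem[Cattaneo et~al.(2019)]{cattaneo}
Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.}, 86, 1095--1122.

\bibitem[Chardon et~al.(2024)]{chardon}
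Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

\bibitem[Chen and Mazumdar(2026)]{chen}
Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

\bibitem[Cover(1965)]{cover}
Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14, 326--334.

\bibitem[D'Amour et~al.(2021)]{damour}
D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics}, 221, 644--654.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.

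\bibitem[Derrida(1981)]{derrida}
Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 2613--2626.

\bibitem[El~Karoui(2018)]{elkaroui}
El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 95--175.

\bibitem[Fyodorov(2009)]{fyodorov}
Fyodorov, Y. V. (2009). Pre-freezing of multifractal exponents in random energy models with a logarithmically correlated potential. \emph{J. Stat. Mech.}, P07022.

\bibitem[Jiang et~al.(2022)]{jiang}
Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

\bibitem[Kim and Kim(2007)]{kimkim}
Kim, J. K. and Kim, J. J. (2007). Nonresponse weighting adjustment using estimated response probability. \emph{Canad. J. Statist.}, 35, 501--514.

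\bibitem[Kish(1965)]{kish}
Kish, L. (1965). \emph{Survey Sampling}. Wiley.

\bibitem[Pitman and Yor(1997)]{pitman}
Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25, 855--900.

\bibitem[Robins et~al.(1994)]{robins}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 846--866.

\bibitem[Ruelle(1987)]{ruelle}
Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.}, 108, 225--239.

\bibitem[Sang et~al.(2018)]{sang}
Sang, H., Goh, G. and Kim, J. K. (2018). Bayesian sparse propensity score estimation for unit nonresponse. arXiv preprint, July 2018.

\bibitem[Su et~al.(2023)]{su}
Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

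\bibitem[Sur and Cand\`es(2019)]{surcandes}
Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.}, 116, 14516--14525.

\bibitem[Sur et~al.(2019)]{surchen}
Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields}, 175, 487--558.

\bibitem[Thrampoulidis et~al.(2015)]{thrampoulidis}
Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. 28th Conference on Learning Theory}, 1683--1709.

\bibitem[Yadlowsky(2022)]{yadlowsky}
Yadlowsky, S. (2022). Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.

\end{thebibliography}
\end{document}
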